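# Convergence of a Block Coordinate Descent Method for Divergence Minimization: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the functions $\phi$ for which two-block coordinate descent minimizes $f(x,y)=\sum_i x_i\phi(y_i/x_i)+f_1(x)+f_2(y)$. The coupling term is nondifferentiable, and $f$ can have nonoptimal coordinatewise minimum points. We assume that $\phi''$ is continuous and positive, that the initial level set is bounded, and that the iterates are positive. The objective values are shown to tend to the minimum for all closed convex $f_1,f_2$ if and only if $t\phi''(t)$ is nonincreasing and $t^2\phi''(t)$ is nondecreasing. In that case, the iterates converge and the objective error after $r$ iterations is $O((\log r)/r)$. The values tend to the minimum for all polyhedral convex $f_1,f_2$ if and only if either this condition holds or $\phi''$ is a multiple of a power of $t$. For every other $\phi$, the method fails from an open set of starting points on some pair of polytopes of probability vectors. A vector version of the result for powers applies to unsmoothed reweighted least squares for sums of Euclidean norms, provided that the iterates are bounded and no residual vanishes at an iterate.

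**Key Words.** Block coordinate descent, nondifferentiable minimization, divergence, perspective function, Arimoto–Blahut algorithm, iteratively reweighted least squares.

## 1. Introduction

The block coordinate descent (BCD) method minimizes a function over one block of variables at a time. Tseng (Ref. 1) showed that, under mild convexity or uniqueness assumptions, it tolerates nondifferentiable terms that are separable across the blocks. His analysis has two parts: cluster points are coordinatewise minimum points, and smoothness of the coupling term makes such points stationary. Later complexity results also rely on a smooth coupling term (Refs. 2–3).

Several of the best known instances of the method have a different structure. The Arimoto–Blahut algorithm (Refs. 4–5), the EM algorithm for mixture weights (Ref. 6), the Weiszfeld algorithm (Ref. 7), and iteratively reweighted least squares all couple two blocks through terms $x_i\phi(y_i/x_i)$. Such a term is nondifferentiable, and often discontinuous, where $x_i$ and $y_i$ both vanish. Solutions commonly lie at these points, and so do coordinatewise minimum points that are not solutions. The question is whether the iterates avoid the latter.

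For relative entropy, Csiszár and Tusnády (Ref. 6) proved that they do, for arbitrary convex constraints on the blocks. They also isolated an abstract sufficient condition, the five-point property. Particular algorithms based on other distances are studied in Refs. 8–9. Kuhn (Ref. 7) proved that the Weiszfeld algorithm converges to a solution unless an iterate lands on a data point. For more general sums of norms, the usual analyses smooth the objective (Refs. 2, 10–11) or damp the iteration (Ref. 12). Tseng (Ref. 1, Example 6.2) considered the Arimoto–Blahut scheme with each of the functions $-\log t$, $t\log t$, and $1/t$. This suggests asking exactly which $\phi$ can be used.

We answer this question for functions of the form

$$f(x,y)=D(x,y)+f_1(x)+f_2(y),\qquad D(x,y)=\sum_{i=1}^n d(x_i,y_i). \tag{1}$$

Here $f_1,f_2$ are closed proper convex functions on $\Re^n$, and $d$ is the closure of the convex function $\xi\phi(\eta/\xi)$, $\xi,\eta>0$. Thus $d(0,0)=0$, and $d=\infty$ outside the nonnegative quadrant. We assume that $\phi$ is twice continuously differentiable on $(0,\infty)$, with $\phi''>0$. For positive iterates in a bounded level set, there are exactly three cases (see Theorem 3.1).

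1. If $t\phi''(t)$ is nonincreasing and $t^2\phi''(t)$ is nondecreasing, the method succeeds for all $f_1,f_2$.
2. If this condition fails but $\phi''$ is a multiple of a power of $t$, the method succeeds for all polyhedral $f_1,f_2$, but fails on some pair of compact convex sets.
3. Otherwise, the method fails on some pair of polytopes.

The first case extends the finite-dimensional Csiszár–Tusnády theorem to the largest possible class of such $\phi$. Its two extremes are Tseng's first two functions, while his third belongs to the second case. Failure means here that the objective values have the wrong limit. This differs from the smooth convex example of Bolte and Pauwels (Ref. 13), in which the iterates fail to converge but approach the solution set.

Our proofs borrow several ideas. The telescoping logarithm in Section 4 goes back to Refs. 4 and 6. The monotone ratio in Section 5 is modeled on that of the Lawson algorithm (Ref. 14), and the grouping of weights by order of magnitude resembles layered least squares (Ref. 15). Cycles built from roots of unity, as in Section 6, were used for the heavy-ball method in Ref. 16.

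We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $v_I$ for the subvector of $v$ indexed by $I$. A vector is positive if all its components are positive. The subdifferential and conjugate of $g$ are $\partial g$ and $g^*$. A function is polyhedral if it is proper and its epigraph is a convex polyhedron. Its conjugate is then also polyhedral. For these and other standard facts of convex analysis, see Ref. 17.

## 2. Block Coordinate Descent Method

For the function (1), the method takes the following form.

**BCD Method.**

*Initialization.* Choose a positive $(x^0,y^0)$ at which $f$ is finite.

*Iteration $r$, $r\ge1$.* Compute

$$x^r\in\arg\min_x f(x,y^{r-1}),\qquad y^r\in\arg\min_y f(x^r,y). \tag{2}$$

The minima are attained when the level set

$$Z^0=\{(x,y): f(x,y)\le f(x^0,y^0)\}$$

is bounded. We call the sequence *positive* if every $(x^r,y^r)$ is positive. The subproblems are then strictly convex, so their solutions are unique. Components of a positive sequence may tend to zero.

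## 3. Coordinatewise Minimum Points of $f$

A point is a coordinatewise minimum point if $f$ cannot be decreased by changing $x$ alone or $y$ alone. For no $\phi$ does this imply optimality. Indeed, subtract an affine function so that $\phi(1)=\phi'(1)=0$; the change in $D$ can be absorbed into $f_1,f_2$. Let $n=1$, and let $f_1(t)=f_2(t)=-\epsilon t$ on $[0,1]$ and $\infty$ elsewhere. Since $d(1,0)$ and $d(0,1)$ are positive, the origin is a coordinatewise minimum point for small $\epsilon>0$. However, $f(1,1)<f(0,0)$.

Define

$$a(t)=\phi(t)-t\phi'(t),\qquad b(t)=\phi'(t),\qquad \kappa(t)=t\phi''(t),\qquad w(t)=t^2\phi''(t).$$

The gradient of $d$ at a positive point $(\xi,t\xi)$ is $(a(t),b(t))$. By strict convexity of $\phi$,

$$d(\xi,\eta)\ge a(t)\xi+b(t)\eta,\qquad \forall\,\xi,\eta\ge0, \tag{3}$$

with equality exactly when $\eta=t\xi$. For any sequence of positive vectors, put

$$a_i^r=a(y_i^{r-1}/x_i^r),\qquad b_i^r=b(y_i^r/x_i^r). \tag{4}$$

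Then (2) is equivalent to

$$-a^r\in\partial f_1(x^r),\qquad -b^r\in\partial f_2(y^r). \tag{5}$$

We consider two assumptions on $\phi$:

**(A1)** $\kappa$ is nonincreasing and $w$ is nondecreasing.

**(A2)** $\phi''(t)=ct^\gamma$ for some $c>0$ and $\gamma\in\Re$.

The derivatives of $u\mapsto a(e^u)$ and $u\mapsto b(e^u)$ are $-w(e^u)$ and $\kappa(e^u)$. Hence A1 says that both of these functions are concave.

Call $\phi$ *reliable* for a class of functions if $f(x^r,y^r)\to\min f$ for every $n$, every $f_1,f_2$ in the class, and every positive BCD sequence with $Z^0$ bounded. The following is our main result. Its proof occupies Sections 4–6.

**Theorem 3.1.** Let $\phi$ be twice continuously differentiable on $(0,\infty)$, with $\phi''>0$.

(a) $\phi$ is reliable for closed proper convex functions if and only if A1 holds.

(b) $\phi$ is reliable for polyhedral functions if and only if A1 or A2 holds.

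Both statements remain true if the classes are restricted to indicator functions of sets of probability vectors.

## 4. Convergence Analysis: I

Under A1, positivity is automatic, and a weighted relative entropy to each solution is nonincreasing along the iterates.

**Theorem 4.1.** Assume that A1 holds and that $Z^0$ is bounded. Then the BCD sequence is positive and converges to a minimum point of $f$. Let

$$\Delta_r=f(x^r,y^r)-\min f,\qquad K=\phi''(1),\qquad M=\max_{(x,y)\in Z^0}\sum_i(x_i+y_i).$$

Then, for all $r\ge1$,

$$\Delta_r\le\frac1r\left[\Delta_0+2KM\log\frac{r^2M}{\min_i y_i^0}\right]. \tag{6}$$

**Proof.** By A1, $\phi''(t)\ge K/t$ for $t\le1$, and $\kappa(t)\ge K/t$ for $t\ge1$. Since $a'=-\kappa$, the first two relations below follow; the third is immediate from A1:

$$b(0+)=-\infty,\qquad a(\infty)=-\infty,\qquad w(t)\le K\max\{1,t\}. \tag{7}$$

Suppose that $(x^{r-1},y^{r-1})$ is positive. If $x^r$ had a zero component, the derivative of $f(\cdot,y^{r-1})$ at $x^r$ toward $x^{r-1}$ would be $-\infty$. So $x^r$ is positive, and likewise $y^r$.

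We first show that all minimum points have the same ratios. Since $D$ is continuous at $(x^0,y^0)$, the subdifferential sum rule applies at a minimum point. As $d$ is positively homogeneous, it yields vectors $\hat a,\hat b$ such that

$$\hat a_i+\hat b_it\le\phi(t)\quad\forall t>0,\qquad f(x,y)-\min f\ge D(x,y)-\langle\hat a,x\rangle-\langle\hat b,y\rangle .$$

If $\hat b_i\ge\sup b$, then $\hat a_i\le a(t)$ for all $t$, contrary to (7). So $\hat b_i=b(\hat t_i)$ for some $\hat t_i>0$, and then $\hat a_i\le a(\hat t_i)$. Therefore

$$f(x,y)-\min f\ge\sum_i\,[\,d(x_i,y_i)-a(\hat t_i)x_i-b(\hat t_i)y_i\,]. \tag{8}$$

By (3), every minimum point $(\hat x,\hat y)$ satisfies $\hat y_i=\hat t_i\hat x_i$. Fix any such point and put $\hat\kappa_i=\kappa(\hat t_i)$.

Fix $r$, and write $t_i=y_i^r/x_i^r$ and $t_i'=y_i^{r-1}/x_i^r$. The tangent inequalities at $\log\hat t_i$ for the concave functions $a(e^u)$ and $b(e^u)$ give

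$$\hat x_ia(t_i')+\hat y_ib(t_i)\le d(\hat x_i,\hat y_i)+\hat\kappa_i\hat y_i\log(t_i/t_i').$$

Sum over $i$ and add the subgradient inequalities from (5) at $(\hat x,\hat y)$. This yields

$$\Delta_r\le e_r+\sum_i\hat\kappa_i\hat y_i\log\frac{y_i^r}{y_i^{r-1}},\qquad e_r=\sum_ix_i^r\int_{t_i}^{t_i'}\kappa(\tau)\,d\tau. \tag{9}$$

We estimate $e_r$ in two ways.

By (5), the decrease in the $y$-step gives

$$\Delta_{r-1}-\Delta_r\ge\sum_ix_i^r\int_{t_i}^{t_i'}(t_i'-\tau)\phi''(\tau)\,d\tau,$$

where every term is nonnegative. Only indices with $t_i<t_i'$ contribute positively to $e_r$. Let $\epsilon>0$. For $\tau\le t_i'/(1+\epsilon)$, we have $\tau\le(t_i'-\tau)/\epsilon$. The integral of $\kappa$ over $[t_i'/(1+\epsilon),t_i']$ is at most $\epsilon w(t_i')$. Using (7), we obtain

$$e_r\le(\Delta_{r-1}-\Delta_r)/\epsilon+\epsilon KM.$$

To prove (6), we may assume $\Delta_r>\Delta_0/r$. At iteration $j\le r$, take $\epsilon=\Delta_{j-1}/(2KM)$. Then

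$$e_j\le 2KM\log(\Delta_{j-1}/\Delta_j)+\Delta_{j-1}/2.$$

Also, $\sum_i\hat\kappa_i\hat y_i=\sum_i\hat x_iw(\hat t_i)\le KM$. Summing (9) over $j=1,\dots,r$ gives

$$(r\Delta_r-\Delta_0)/2\le2KM\log(\Delta_0/\Delta_r)+KM\log\big(M/\min_iy_i^0\big),$$

which implies (6). In particular, every cluster point is a minimum point.

For the second estimate, observe that

$$\int_{t_i}^{t_i'}(\kappa(\tau)-\hat\kappa_i)\,d\tau\le\int_{t_i}^{\hat t_i}(\kappa(\tau)-\hat\kappa_i)\,d\tau\le\int_{t_i}^{\hat t_i}(\tau-t_i)\phi''(\tau)\,d\tau .$$

The first inequality holds because $\kappa$ is nonincreasing. The second is equivalent to

$$t_i\int_{t_i}^{\hat t_i}w(\tau)\tau^{-2}\,d\tau\le\hat\kappa_i(\hat t_i-t_i),$$

which holds because $w$ is nondecreasing. The product of $x_i^r$ and $\int_{t_i}^{\hat t_i}(\tau-t_i)\phi''(\tau)\,d\tau$ is the $i$th term of (8) at $(x^r,y^r)$. Hence

$$e_r+\sum_i\hat\kappa_i(y_i^r-y_i^{r-1})\le\Delta_r .$$

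Together with (9), this shows that the nonnegative quantity

$$\sum_i\hat\kappa_i\,[\,\hat y_i\log(\hat y_i/y_i^r)-\hat y_i+y_i^r\,]$$

is nonincreasing in $r$. If $(\hat x,\hat y)$ is chosen to be a cluster point, this quantity tends to zero, so $y^r\to\hat y$. Every cluster point of $\{x_i^r\}$ then equals $\hat y_i/\hat t_i$. $\square$

## 5. Convergence Analysis: II

We now treat powers, allowing each $y_i$ to be a vector in $\Re^{n_i}$. Throughout this section, $p>1$, $q=p/(p-1)$, and

$$D(x,y)=\sum_{i=1}^nd(x_i,y_i),\qquad d(x_i,y_i)=\frac{\|y_i\|^p}{p\,x_i^{p-1}}\quad(x_i>0). \tag{10}$$

We set $d(0,0)=0$, and $d=\infty$ at all other points with $x_i\le0$. We consider a sequence satisfying (2), with $f(x^0,y^0)<\infty$, under the following assumptions:

**(B1)** $f_1$ is polyhedral, and $f_2=g+h$, where $g$ is polyhedral and $h$ is finite, convex, and differentiable.

**(B2)** The sequence is bounded, and $y_i^r\ne0$ for all $i$ and $r$.

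Components that tend to zero have no effect on the limiting objective value, but their multipliers decide whether the limit is optimal. These components may vanish at different rates and change their order repeatedly. We control their multipliers by induction, starting with the largest components.

By B2, every $x^r$ is positive. Define

$$m_i^r=\|y_i^r\|,\qquad e_i^r=y_i^r/m_i^r,\qquad b_i^r=(m_i^r/x_i^r)^{p-1}e_i^r,$$

$$s_i^r=(m_i^r/x_i^{r+1})^{p-1},\qquad \alpha_i^r=(s_i^r)^q/q .$$

Then, for $r\ge1$,

$$\alpha^r\in\partial f_1(x^{r+1}),\qquad -b^r-\nabla h(y^r)\in\partial g(y^r), \tag{11}$$

$$m_i^r=x_i^{r+1}(s_i^r)^{q-1},\qquad m_i^{r+1}=x_i^{r+1}\|b_i^{r+1}\|^{q-1}. \tag{12}$$

Also let

$$\theta_1^r=f_1^*(\alpha^r),\qquad\theta_2^r=g^*(-b^r-\nabla h(y^r)),\qquad\omega^r=(\theta_1^r,\theta_2^r,\nabla h(y^r)).$$

By (11), $(\alpha^r,\theta_1^r)$ maximizes $\langle\cdot,(x^{r+1},-1)\rangle$ over the polyhedron $\operatorname{epi}f_1^*$. Similarly, $(-b^r-\nabla h(y^r),\theta_2^r)$ maximizes $\langle\cdot,(y^r,-1)\rangle$ over $\operatorname{epi}g^*$.

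The first lemma is akin to the boundedness of scaled projections (Ref. 18).

**Lemma 5.1.** The sequences $\{\omega^r\}$, $\{s^r\}$, and $\{b^r\}$ are bounded.

**Proof.** Polyhedral functions are continuous on their closed domains. So $f_1$ and $f_2$ are bounded along the iterates, and hence so is $D$. We have

$$\langle b^r,y^r\rangle=pD(x^r,y^r),\qquad\langle\alpha^r,x^{r+1}\rangle=(p-1)D(x^{r+1},y^r).$$

By (11) and the Fenchel equality, $\{\omega^r\}$ is bounded.

Suppose that $\|b^r\|\to\infty$ along a subsequence. We may assume that $b^r/\|b^r\|\to v$ and that the face of $\operatorname{epi}g^*$ exposed by $(y^r,-1)$ is fixed. Then $(-v,0)$ is a recession direction of this face, so $\langle v,y^r\rangle=0$ along the subsequence. But $y_i^r$ is a positive multiple of $b_i^r$. Hence $\langle v_i,y_i^r\rangle>0$ for large $r$ whenever $v_i\neq0$, a contradiction.

Likewise, if $\{\alpha^r\}$ were unbounded, we would obtain a nonzero $v\ge0$ orthogonal to a positive vector $x^{r+1}$. $\square$

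**Lemma 5.2.** Let $v^r$ maximize $\langle\cdot,z^r\rangle$ over a polyhedron $\Pi$, and let $v^r\to v$. For each $v'\in\Pi$, we have $\langle v'-v,z^r\rangle\le0$ for all large $r$.

**Proof.** The point $v^r+(v'-v)/2$ satisfies every constraint that is active at $v$. It tends to $(v+v')/2$, where the other constraints are strict. So it lies in $\Pi$ for large $r$. $\square$

Call a subsequence of iteration indices $r$ *settled* if, for all integers $j,j'$, the following hold along it:

- the vectors $x^{r+j},y^{r+j},e^{r+j},b^{r+j},s^{r+j},\omega^{r+j}$ converge;
- the ratio of any two of the numbers $1,x_i^{r+j},m_{i'}^{r+j'}$ converges in $[0,\infty]$.

By diagonalization, every subsequence contains a settled one. Shifts of settled subsequences are settled. Objects introduced below that take finitely many values are assumed to be eventually constant along each shift, by refining further.

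Along a settled subsequence, $e,b,s,\alpha,\theta_1,\theta_2,\omega$ denote the limits at time $r$. A superscript $+$ denotes the corresponding object at time $r+1$. We put $\bar x=\lim x^{r+1}$ and $\bar y=\lim y^r$. We write $u\lesssim v$ for $u=O(v)$, $u\ll v$ for $u=o(v)$, and $u\asymp v$ for $u\lesssim v\lesssim u$.

Given an index set $I$, define the polyhedra

$$P=\{\alpha'\ge0: f_1^*(\alpha')\le\theta_1,\ \alpha'_I=\alpha_I\},\qquad Q=\{b': g^*(-b'-\nabla h(\bar y))\le\theta_2,\ b'_I=b_I\}.$$

They depend only on $(I,\omega,b_I,s_I)$, and they contain $\alpha$ and $b$, respectively. By Lemma 5.2, for fixed $\alpha'\in P$ and $b'\in Q$, and for large $r$ in the subsequence,

$$\langle\alpha'-\alpha,x^{r+1}\rangle\le0,\qquad\langle b'-b,y^r\rangle\ge0. \tag{13}$$

Call $i\notin I$ *null* if $\alpha'_i=0$ for every $\alpha'\in P$, and *free* otherwise. A null index has $s_i=0$.

The induction hypothesis is as follows.

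**(H$_k$)** There are $\lambda_k\in(0,1]$ and, for large $r$, sets $I^r$ of $k$ indices and numbers $\nu^r>0$ with these properties. Along every settled subsequence, with $I=I^r$ and

$$T=\{i: m_i^r\gtrsim\nu^r,\ s_i>0\},$$

we have:

(i) $I\subseteq T=T^+$, $\nu^{r+1}\asymp\nu^r$, and $(\omega,b_T,s_T)=(\omega^+,b_T^+,s_T^+)$. The tuple $(T,\omega,b_T,s_T)$ lies in a finite set independent of the subsequence.

(ii) For $i\in T$, $\|b_i\|\le s_i$. If also $m_i^r\asymp\nu^r$, then $\|b_i\|=\lambda_ks_i$.

(iii) A free index with $m_i^r\gtrsim\nu^r$ lies in $T$ and has $m_i^r\asymp\nu^r$. An index $i\notin I$ with $m_i^r\gg\nu^r$ has $b_i=0$.

**Lemma 5.3.** H$_0$ holds. Moreover, if some settled subsequence satisfies

$$\|b_i\|\le s_i,\qquad i=1,\dots,n, \tag{14}$$

then $f(x^r,y^r)\to\min f$.

**Proof.** Take $I^r=\emptyset$, $\nu^r=1$, and $\lambda_0=1$. Since $\{x^r\}$ is bounded, $T=\{i:\bar y_i\ne0\}$, and (iii) is immediate. Define

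$$\Gamma(\xi,\eta;v)=d(\xi,\eta)-\langle v,\eta\rangle+\xi\|v\|^q/q .$$

This function is lower semicontinuous and nonnegative. For $\xi\ge0$, it vanishes exactly when $\eta=\xi\|v\|^{q-2}v$, read as $\eta=0$ if $v=0$. By (11), the two steps of iteration $r+1$ decrease $f$ by at least

$$\sum_i\Gamma(x_i^r,y_i^r;s_i^re_i^r)\qquad\text{and}\qquad\sum_i\Gamma(x_i^{r+1},y_i^r;b_i^{r+1}),$$

respectively. Both sums therefore tend to zero. The first gives $b_i=s_ie_i$ on $T$. The second gives $\bar y^+=\bar y$, and $b_i^+=s_ie_i$ on $S=\{i:\bar x_i>0\}\supseteq T$. Hence $T^+=T$, $b_T^+=b_T$, $s_T^+=s_T$, and (ii) holds.

Since $D(x^{r+1},y^r)=\sum_im_i^rs_i^r/p$, we have $f(\bar x,\bar y)=\lim f(x^r,y^r)$. The Fenchel equalities now express $\omega$ in terms of this limit and $(\bar y,b_T,s_T)$. So $\omega^+=\omega$.

For finiteness, take a second settled subsequence with the same $S$ and with limit $(\bar x',\bar y')$. The difference $f(\bar x',\bar y')-f(\bar x,\bar y)=0$ is the sum of the four nonnegative numbers

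$$\sum_{i\in S}\Gamma(\bar x_i',\bar y_i';b_i^+),\qquad f_1(\bar x')-f_1(\bar x)-\langle\alpha,\bar x'-\bar x\rangle,$$

$$g(\bar y')-g(\bar y)+\langle b^++\nabla h(\bar y),\bar y'-\bar y\rangle,\qquad h(\bar y')-h(\bar y)-\langle\nabla h(\bar y),\bar y'-\bar y\rangle .$$

So all four vanish. By the first, the two subsequences have the same $b_S^+$, and hence the same $\alpha_S$ and $T$. By the last, they have the same $\nabla h$. By the other two, they have the same $\theta_1,\theta_2$. Thus $S$ determines the tuple in (i).

Finally, (14) implies $D(x,y)\ge\langle b,y\rangle-\langle\alpha,x\rangle$ for all $(x,y)$, with equality at $(\bar x,\bar y)$. Adding the subgradient inequalities from the limit of (11) shows that $(\bar x,\bar y)$ minimizes $f$. $\square$

**Proposition 5.1.** If H$_k$ holds, then either some settled subsequence satisfies (14), or H$_{k+1}$ holds.

**Proof.** By (i), the tuple $(I^r,\omega^r,b^r_{I^r},s^r_{I^r})$ has finitely many cluster points. For each large $r$, use the nearest one with the same index set to define $P$, $Q$, and the set $F^r$ of free indices. Along a settled subsequence, these agree with the earlier definitions.

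Projections of polyhedra are closed, and only finitely many $Q$ occur. So there is $c>0$ with the following property: if no element of $Q$ vanishes on an index set $J$, then $\max_{i\in J}\|b'_i\|>c$ for all $b'\in Q$. With $\max\emptyset=0$, put

$$\mu^r=\max\{m_i^r:i\in F^r\},\qquad\pi^r=\max\{m_i^r:i\notin I^r,\ \|b_i^r\|>c\}.$$

*Step 1: Two properties of $\pi^r$.* Along a settled subsequence,

$$i\notin I,\ b_i\ne0\quad\Longrightarrow\quad m_i^r\lesssim\pi^r, \tag{15}$$

$$\pi^r>0,\ b'\in Q\quad\Longrightarrow\quad\|b_i'\|>c\ \text{ for some } i\notin I \text{ with } m_i^r\gtrsim\pi^r. \tag{16}$$

If $b$ vanishes outside $I$, there is nothing to prove. Otherwise, among the indices $i\notin I$ with $b_i\ne0$, choose $l$ with $m_l^r$ largest. Let $J=\{i\notin I:m_i^r\gtrsim m_l^r\}$. If some $b'\in Q$ vanished on $J$, then

$$\langle b'-b,y^r\rangle\le-\|b_l\|m_l^r+o(m_l^r),$$

contrary to (13). So every $b'\in Q$ has a component in $J$ of norm greater than $c$. Taking $b'=b$ shows that $\pi^r\asymp m_l^r$, and both claims follow.

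*Step 2: Two types of subsequences.* Call a settled subsequence *tied* if $T\ne I$, and *separated* if $T=I$. By (i) and $|I^r|=k$, all its shifts have the same type.

In the tied case, the indices in $T\setminus I$ are free. So (iii) and (i) give

$$\pi^r\lesssim\mu^r\asymp\nu^r\asymp\mu^{r+1}. \tag{17}$$

In the separated case, $\mu^r\ll\nu^r$ by (iii). By (i), the objects $I,P,Q,F$ are the same at times $r$ and $r+1$. In particular, $\alpha^+\in P$ and $b^+\in Q$. We claim that

$$x_i^{r+1}\lesssim\mu^r,\qquad i\in F. \tag{18}$$

Otherwise, $x_l^{r+1}=\max_{i\in F}x_i^{r+1}\gg\mu^r$ for some $l\in F$. By (12), $\alpha_i=0$ for all $i\in F$ with $x_i^{r+1}\asymp x_l^{r+1}$. Choose $\alpha'\in P$ with $\alpha_l'>0$. Since $\alpha'-\alpha$ vanishes outside $F$,

$$\lim\,\langle\alpha'-\alpha,x^{r+1}\rangle/x_l^{r+1}\ge\alpha_l'>0,$$

contrary to (13). This proves (18), and (12) then gives $\mu^{r+1}\lesssim\mu^r$.

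The two cases together yield a constant $C$ such that $\mu^{r+1}\le C\mu^r$ for all large $r$.

*Step 3: Comparison of $\pi^r$ and $\mu^r$.* Consider a settled subsequence with $\pi^r>0$ and $\mu^r\ll\pi^r$. By (17), it is separated. Apply (16) with $b'=b^+$. The resulting index $i$ is null, because $m_i^r\gg\mu^r$. So $s_i=0$, and (12) gives

$$\pi^{r+1}\ge m_i^{r+1}\gg m_i^r\gtrsim\pi^r.$$

Consequently, there is $\epsilon>0$ such that, for all large $r$,

$$\mu^r<\epsilon\pi^r\quad\Longrightarrow\quad\pi^{r+1}\ge(C+2)\pi^r.$$

If the inequality on the left held at one large $r$, it would hold at every later $r$, and $\pi^r$ would be unbounded. Hence

$$\epsilon\pi^r\le\mu^r\qquad\text{for all large } r. \tag{19}$$

If $\pi^r=0$ infinitely often, then (15) and (ii) give (14) along some settled subsequence. We therefore assume from now on that $\pi^r>0$, and hence $\mu^r>0$, for all large $r$.

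*Step 4: An asymptotically monotone ratio.* Define

$$\lambda^r=\sum_{i\in F^r}m_i^r\|b_i^r\|\Big/\sum_{i\in F^r}m_i^rs_i^r .$$

Along a tied subsequence, (ii) and (iii) show that its limits are $\lambda=\lambda^+=\lambda_k$.

Consider a separated subsequence. For $i\in F$, let $\hat m_i,\hat m_i^+,\hat x_i$ be the limits of $m_i^r,m_i^{r+1},x_i^{r+1}$, each divided by $\mu^r$. They are finite, and

$$\hat m_i=\hat x_is_i^{q-1},\qquad\hat m_i^+=\hat x_i\|b_i^+\|^{q-1}.$$

The set $L=\{i\in F:\hat m_i>0\}$ is nonempty, and $\hat x_i,s_i>0$ on $L$. With sums taken over $F$, put

$$E=\sum\hat m_i\|b_i\|,\qquad H=\sum\hat m_is_i=\sum\hat x_is_i^q>0,$$

$$E'=\sum\hat m_i^+\|b_i^+\|=\sum\hat x_i\|b_i^+\|^q,\qquad H'=\sum\hat m_i^+s_i^+ .$$

Thus $\lambda=E/H$. In particular, the whole sequence $\{\lambda^r\}$ is bounded.

Let $J$ now be the set of null indices with $m_i^r\gtrsim\mu^r$. Then $b_J^+=0$. Otherwise, (12) and (19) would give $m_i^{r+1}\gg\mu^r\gtrsim\pi^{r+1}$ for some $i\in J$ with $b_i^+\neq0$, contrary to (15) at time $r+1$.

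Divide (13) by $\mu^r$ and pass to the limit. In the second inequality of (13), if $b_J'=0$, the terms indexed by $J$ are eventually nonpositive, and the other null indices contribute $o(\mu^r)$. We obtain

$$q\sum\hat x_i\alpha_i'\le H\quad(\alpha'\in P),\qquad\sum\hat m_i\langle b_i',e_i\rangle\ge E\quad(b'\in Q,\ b_J'=0). \tag{20}$$

Take $\alpha'=\alpha^+$ and $b'=b^+$. Hölder's inequality gives

$$E\le\sum\hat m_i\langle b_i^+,e_i\rangle\le\sum\hat x_is_i^{q-1}\|b_i^+\|\le H^{1/p}(E')^{1/q}, \tag{21}$$

$$H'=\sum\hat x_i\|b_i^+\|^{q-1}s_i^+\le(E')^{1/p}H^{1/q}. \tag{22}$$

If $\mu^{r+1}\ll\mu^r$, then $E'=0$, so $\lambda=0$. If $\mu^{r+1}\asymp\mu^r$, then $H'>0$, by the positivity of $H$ for the shifted subsequence. In this case $E'>0$ by (22), and

$$\lambda\le(E'/H)^{1/q}\le E'/H'=\lambda^+,\qquad\lambda^+>0. \tag{23}$$

Hence $\lambda\le\lambda^+$ in every case.

*Step 5: The case of equality.* Suppose that a separated subsequence has $\lambda=\lambda^+>0$. Then equality holds throughout (21)–(22), which gives

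$$b_i^+=\lambda s_ie_i,\quad s_i^+=s_i\quad(i\in L),\qquad\hat m_i^+=\lambda^{q-1}\hat m_i\quad(i\in F). \tag{24}$$

Take another such subsequence, marked by tildes, with the same $(I,P,Q,L,J)$. By (20), (24), and Hölder's inequality,

$$\lambda H\le\sum\hat m_i\langle\tilde b_i^+,e_i\rangle\le\tilde\lambda\sum\hat x_is_i^{q-1}\tilde s_i\le\tilde\lambda H .$$

By symmetry, $\tilde\lambda=\lambda$. Equality then forces $\tilde s_L=s_L$ and $\tilde b_L^+=b_L^+$. So only finitely many triples $(\lambda,b_L^+,s_L)$ arise in this way.

*Step 6: Convergence of the ratio.* Every cluster point $(\lambda,\lambda^+)$ of $(\lambda^r,\lambda^{r+1})$ satisfies $\lambda\le\lambda^+$, with equality only when $\lambda$ lies in a certain finite set. If $\{\lambda^r\}$ did not converge, it would cross some value $\ell$ outside that set downward infinitely often. These crossings would give $\lambda\ge\ell\ge\lambda^+$, which is impossible. Let $\lambda_{k+1}$ be the limit.

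Suppose that $\lambda_{k+1}=0$. Then every settled subsequence is separated, and (23) shows that $\mu^{r+1}/\mu^r\to0$. On the other hand, (16) with $b'=b^+$, together with (12) and the boundedness of $s^r$, gives $\pi^{r+1}\gtrsim\pi^r$. Then $\pi^r/\mu^r\to\infty$, contrary to (19). So $\lambda_{k+1}>0$.

If there is a tied subsequence, then $\lambda_{k+1}=\lambda_k\le1$. If there is none, (24) gives $\mu^{r+1}/\mu^r\to\lambda_{k+1}^{q-1}$, and the boundedness of $\mu^r$ implies $\lambda_{k+1}\le1$.

*Step 7: Verification of H$_{k+1}$.* Add to $I^r$ a free index attaining $\mu^r$, and replace $\nu^r$ by $\mu^r$.

Along a tied subsequence, $T$ is unchanged, and (i)–(ii) are inherited. Along a separated subsequence, the new $T$ is $I\cup L$. Applying (24) at time $r-1$ gives $\|b_i\|=\lambda_{k+1}s_i$ on $L$. Since $b_i=\|b_i\|e_i$, applying it at time $r$ gives $b_L^+=b_L$. Properties (i)–(ii) now follow from (24), Step 5, and the fact that $m_i^r\gg\mu^r$ for indices in the old set $I$.

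Enlarging $I$ shrinks $P$, so every new free index was free before. This gives the first part of (iii). The second part follows from (15) and (19). $\square$

Since H$_n$ implies (14), Lemma 5.3 and Proposition 5.1 yield the following result.

**Theorem 5.1.** Let $D$ be given by (10), and assume B1 and B2. Then $f(x^r,y^r)\to\min f$, and every cluster point of the BCD sequence is a minimum point of $f$.

The assumption $y_i^r\ne0$ cannot be dropped, since a Weiszfeld iterate can land on a nonoptimal data point (Ref. 7). Unlike Theorem 4.1, this theorem asserts neither a rate nor convergence of the whole sequence.

## 6. Counterexamples

We return to the scalar setting (1), with $a^r,b^r$ defined by (4). Failure of A1 allows two components to decay under alternating multipliers, although increasing both would lower the objective. Failure of A2 allows polyhedral functions to sustain such an alternation.

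**Lemma 6.1.** Suppose that A1 fails. For every $\sigma<1$ sufficiently close to $1$, there are positive vectors $x^r,y^r\in\Re^2$, $r\in\mathbb Z$, and positive vectors $x^*,y^*\in\Re^2$ with the following properties. The sequence $\sigma^{-r}(x^r,y^r)$ has period $2$. The numbers $A=\langle a^r,x^*\rangle$ and $B=\langle b^r,y^*\rangle$ do not depend on $r$, and

$$D(x^*,y^*)<A+B. \tag{25}$$

**Proof.** One of $a(e^u)$ and $b(e^u)$ is not midpoint concave. So there are $t,\delta_1,\delta_2>0$, with one $\delta_j$ equal to $1$, such that

$$2\phi(t)<a\Big(\frac{t\delta_1}{\sigma}\Big)+a\Big(\frac{t}{\sigma\delta_1}\Big)+t\Big[b(t\delta_2)+b\Big(\frac t{\delta_2}\Big)\Big]$$

holds for $\sigma=1$, and hence for $\sigma$ near $1$. Start from any positive $y^0$ and define, for $i=1,2$,

$$y_i^{r-1}/x_i^r=(t/\sigma)\,\delta_1^{(-1)^{r+i}},\qquad y_i^r/x_i^r=t\,\delta_2^{(-1)^{r+i}} .$$

Take $x^*=(1,1)$ and $y^*=(t,t)$. $\square$

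**Lemma 6.2.** Suppose that A2 fails. There are values $\sigma<1$ arbitrarily close to $1$ for which the following holds. For some even $N$, there are positive $x^r,y^r\in\Re^{2N}$, $r\in\mathbb Z$, such that $\sigma^{-r}(x^r,y^r)$ has period $N$ and

$$\langle a^s-a^r,x^r\rangle>0,\qquad\langle b^s-b^r,y^r\rangle>0,\qquad\text{whenever } s\not\equiv r \pmod N. \tag{26}$$

**Proof.** If $w(t/\sigma)/w(t)$ were independent of $t$ for all $\sigma<1$ near $1$, the continuous function $\log w(e^u)$ would be affine, and A2 would hold. So we can choose $\sigma$ arbitrarily near $1$, and $t_1,t_2>0$, such that the numbers $\rho_j=w(t_j/\sigma)/w(t_j)$ differ. We can then choose $\tau$ with

$$\frac{\sqrt{\rho_1}+\sqrt{\rho_2}}{\rho_1+\rho_2}<\tau<\frac2{\sqrt{\rho_1}+\sqrt{\rho_2}} .$$

For large even $N$, put $\vartheta=2\pi/N$ and $\zeta=e^{\mathrm i\vartheta}$, and define

$$\beta=\frac{\rho_1+\rho_2}{\rho_1-\rho_2}\tan\vartheta,\qquad\eta_j=(\tau\sqrt{\rho_j})^{1/2},\qquad\xi_j=\frac{1+(-1)^j\mathrm i\beta}{\eta_j}.$$

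Direct calculation gives

$$S_1:=\sum_{j=1}^2\rho_j(\xi_j-\zeta^{-1}\eta_j)\bar\xi_j=(1+\beta^2)\frac{\sqrt{\rho_1}+\sqrt{\rho_2}}{\tau}-\frac{\rho_1+\rho_2}{\cos\vartheta},$$

$$S_2:=\sum_{j=1}^2(\eta_j-\xi_j)\eta_j=\tau(\sqrt{\rho_1}+\sqrt{\rho_2})-2 .$$

Both are real. Fix $N$ so large that both are negative. For $j=1,2$ and $l=1,\dots,N$, let

$$x_{jl}^r=\frac{\sigma^r}{w(t_j)}\big[1+\epsilon\operatorname{Re}(\xi_j\zeta^{r+l})\big],\qquad y_{jl}^r=\frac{\sigma^rt_j}{w(t_j)}\big[1+\epsilon\operatorname{Re}(\eta_j\zeta^{r+l})\big].$$

As $\epsilon\to0$,

$$a_{jl}^r=a(t_j/\sigma)+\epsilon w(t_j/\sigma)\operatorname{Re}[(\xi_j-\zeta^{-1}\eta_j)\zeta^{r+l}]+o(\epsilon),$$

$$b_{jl}^r=b(t_j)+\epsilon\kappa(t_j)\operatorname{Re}[(\eta_j-\xi_j)\zeta^{r+l}]+o(\epsilon).$$

The sums $\sum_la_{jl}^r$ and $\sum_lb_{jl}^r$ are exactly independent of $r$. So the constant terms in the brackets defining $x^r,y^r$ contribute nothing to (26). Summing the remaining terms over $l$, we find that the two inner products in (26), divided by $\sigma^r$, equal

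$$\epsilon^2(N/2)\,[\cos((s-r)\vartheta)-1]\,S_j+o(\epsilon^2),\qquad j=1,2.$$

These are positive for small $\epsilon>0$. $\square$

To obtain sets of probability vectors, normalize $\phi(1)=\phi'(1)=0$. This changes $D$ only by a constant on vectors of fixed total mass. Then $a(1/2)>0$ and $b(2)>0$. For scalars $u,v$, append three components to $x$ and $y$:

$$X(x,u)=\Big(x,\ 2+\frac u{a(1/2)},\ 1,\ 1-\sum_ix_i-\frac u{a(1/2)}\Big),$$

$$Y(y,v)=\Big(y,\ 1,\ 2+\frac v{b(2)},\ 1-\sum_iy_i-\frac v{b(2)}\Big).$$

Both vectors have total mass $4$. Near the origin,

$$D(X(x,u),Y(y,v))=D_0+D(x,y)+u+v+\Psi(x,u,y,v), \tag{27}$$

where $D_0$ is a constant and $\Psi$ is twice continuously differentiable, with $\Psi(0)=0$ and $\nabla\Psi(0)=0$. Since $D$ is positively homogeneous, we may divide by the total mass at the end.

**Theorem 6.1.** Suppose that both A1 and A2 fail. Then there are polytopes $\mathcal X,\mathcal Y$ of probability vectors with the following property. For every $y^0$ in a nonempty relatively open subset of $\mathcal Y$, the BCD sequence for minimizing $D$ over $\mathcal X\times\mathcal Y$ is positive and converges to a nonoptimal point.

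**Proof.** Choose $\sigma$ for which both lemmas apply. Concatenate the sequence of Lemma 6.2 with a small multiple of the sequence of Lemma 6.1, and call the result $(\hat x^r,\hat y^r)$. Let $a^r,b^r$ be its multipliers. Scaling does not change multipliers, and (26) consists of finitely many strict inequalities. So (26) holds for the concatenation. Extend $x^*,y^*$ by zeros, and put

$$g_1(x)=\max_s\langle-a^s,x\rangle,\qquad g_2(y)=\max_s\langle-b^s,y\rangle .$$

For small $\delta_0>0$, define the polytopes

$$\mathcal X=\{X(x,u):0\le x_i\le\delta_0,\ g_1(x)\le u\le\delta_0\},$$

$$\mathcal Y=\{Y(y,v):0\le y_i\le\delta_0,\ g_2(y)\le v\le\delta_0\}.$$

For small $\tau>0$, the point $(x,u,y,v)=\tau(x^*,-A,y^*,-B)$ is feasible. By (25) and (27), its value is less than $D_0$. It remains to find iterates that converge to the origin, where the value is $D_0$.

For $\epsilon>0$, call $\max_i|\log(x_i/(\epsilon\hat x_i^r))|$ the deviation of $x$ at time $r$, and similarly for $y$. By (26) and periodicity, there is $\delta>0$, independent of $r$ and $\epsilon$, such that deviation at most $2\delta$ makes $s\equiv r$ the only maximizer in $g_1$ or $g_2$.

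Start from any $y^0$ of deviation less than $\delta$, with $g_2(y^0)<v^0<g_2(y^0)+\epsilon$. These starting points form an open set. Suppose that $y^{r-1}$ has deviation at most $2\delta$ and that $v^{r-1}=O(\epsilon\sigma^r)$. On the facet $u=-\langle a^r,x\rangle$, the stationarity equations of the $x$-step are

$$a(y_i^{r-1}/x_i)=(1+\partial_u\Psi)\,a_i^r-\partial_{x_i}\Psi. \tag{28}$$

Consider the box on which each $\log(y_i^{r-1}/x_i)$ is within $1$ of $\log(\hat y_i^{r-1}/\hat x_i^r)$. There, the right-hand side of (28) is $a_i^r+O(\epsilon\sigma^r)$, uniformly in $r$. The function $a$ has a locally Lipschitz inverse. So, for small $\epsilon$, solving for $x_i$ on the left defines a continuous map of the box into itself.

By Brouwer's theorem, (28) has a solution. Its deviation exceeds that of $y^{r-1}$ by at most $O(\epsilon\sigma^r)$. As long as this deviation is at most $2\delta$, the chosen facet is the only active constraint. Its multiplier $1+\partial_u\Psi$ is positive. The solution is therefore the unique minimizer of the strictly convex subproblem.

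The same argument applies to the $y$-step. The increments of the deviation sum to $O(\epsilon)$, which is less than $\delta$ for small $\epsilon$. By induction, the argument applies at every iteration, and $(x^r,u^r,y^r,v^r)=O(\epsilon\sigma^r)\to0$. $\square$

**Theorem 6.2.** Suppose that A2 holds and A1 fails. Then there are compact convex sets of probability vectors in $\Re^7$ on which a positive BCD sequence converges to a nonoptimal point.

**Proof.** Take the sequence of Lemma 6.1. Put $\rho=\sigma^{1/6}$ and $c=\phi''(1)(1/\rho-1)$. For large $r$, define positive vectors of total mass $6$ by

$$X^r=\big(X(x^r,c\rho^{4r}),\ 1+\rho^{2r},\ 1-\rho^{2r}\big),$$

$$Y^r=\big(Y(y^r,c\rho^{4r+2}),\ 1+\rho^{2r+1},\ 1-\rho^{2r+1}\big).$$

Let $G^r=\nabla_XD(X^r,Y^{r-1})$ and $\tilde G^r=\nabla_YD(X^r,Y^r)$. By A2, $\phi$ is infinitely differentiable. So the last two components of these gradients are $\mp c\rho^{2r}+O(\rho^{4r})$ and $\mp c\rho^{2r+1}+O(\rho^{4r})$, respectively. Together with (27), this gives

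$$\langle G^r,X^s-X^r\rangle=c(\rho^{2s}-\rho^{2r})^2+O(\rho^{6\min\{r,s\}}),$$

$$\langle\tilde G^r,Y^s-Y^r\rangle=c(\rho^{2s+1}-\rho^{2r+1})^2+O(\rho^{6\min\{r,s\}}).$$

Both are positive for distinct $r,s\ge r_0$, if $r_0$ is large.

By (25), choose $\delta>0$ with $D(x^*,y^*)+2\delta<A+B$. Put

$$X^*=\big(X(\tau x^*,\tau(\delta-A)),1,1\big),\qquad Y^*=\big(Y(\tau y^*,\tau(\delta-B)),1,1\big).$$

Fix $\tau>0$ so small that these vectors are positive and (27) gives $D(X^*,Y^*)<D_0$. Both $\langle G^r,X^*-X^r\rangle$ and $\langle\tilde G^r,Y^*-Y^r\rangle$ tend to $\tau\delta$. After increasing $r_0$, they are positive for $r\ge r_0$.

Let $\mathcal X$ be the closed convex hull of $X^*$ and the $X^r$, $r\ge r_0$, and define $\mathcal Y$ likewise. The preceding inequalities are the optimality conditions for (2). Hence $(X^r,Y^r)$, $r\ge r_0$, is a BCD sequence. Its limit has value $D_0>D(X^*,Y^*)$. $\square$

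Keeping only finitely many $X^r,Y^r$ in this proof gives polytopes on which the error exceeds a fixed constant for any prescribed number of iterations. The dimension and starting point stay fixed. Thus no bound like (6) holds in the second case of the classification.

**Proof of Theorem 3.1.** Necessity follows from Theorems 6.1 and 6.2. Sufficiency of A1 is Theorem 4.1.

Suppose that A2 holds and that $f_1,f_2$ are polyhedral. If $-2\le\gamma\le-1$, then A1 holds. If $\gamma>-1$, then $\phi$ is a positive multiple of $t^p$, with $p=\gamma+2>1$, plus an affine function. Absorb the resulting linear terms and the constraint $y\ge0$ into $f_1,f_2$, rescale $f$, and apply Theorem 5.1. If $\gamma<-2$, interchange $x$ and $y$. This replaces $\phi(t)$ by $t\phi(1/t)$ and $\gamma$ by $-3-\gamma>-1$. $\square$

## 7. Applications

In each of the following applications, components of the iterates may approach points where the coupling term is nondifferentiable.

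**Example 7.1. Divergence between Two Convex Sets.** Let $f_1,f_2$ be indicator functions of closed convex sets of probability vectors. For positive sequences, Theorem 3.1 gives the following classification. Positive constant factors in $\phi''$ are omitted.

| Divergence | $\phi''(t)$ | Reliable for convex sets | Reliable for polytopes |
|---|---|---|---|
| Relative entropy, either order | $t^{-1}$, $t^{-2}$ | yes | yes |
| Squared Hellinger | $t^{-3/2}$ | yes | yes |
| Jensen–Shannon | $1/(t(1+t))$ | yes | yes |
| Jeffreys | $t^{-1}+t^{-2}$ | yes | yes |
| Pearson and Neyman $\chi^2$ | $1$, $t^{-3}$ | no | yes |
| Symmetric $\chi^2$ | $1+t^{-3}$ | no | no |
| Triangular discrimination | $(1+t)^{-3}$ | no | no |

Reliability for convex sets is preserved under sums of divergences. Reliability for polytopes is not, as the symmetric $\chi^2$ divergence shows.

**Example 7.2. Variants of the Arimoto–Blahut Algorithm.** Given $P_{ij}>0$, minimize

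$$\sum_{i,j}P_{ij}x_i\phi(y_{ij}/x_i),$$

where $x$ and each column of $y$ are probability vectors. In Ref. 1, Example 6.2, the domain is restricted to $y>0$. This excludes the singular points, but the level sets then need not be closed. We work with the closure instead.

In the variables $P_{ij}x_i$ and $P_{ij}y_{ij}$, the problem has the form (1) with two polytopes. Theorem 4.1 gives convergence to a solution, with the rate (6), for every $\phi$ satisfying A1. For $\phi(t)=1/t$, the updates are

$$x_i\propto\Big(\sum_jP_{ij}/y_{ij}\Big)^{-1},\qquad y_{ij}\propto\sqrt{P_{ij}}\,x_i,$$

normalized over $i$. They preserve positivity. By Theorem 3.1(b), every cluster point is a solution, for every positive starting point.

**Example 7.3. Sums of Euclidean Norms.** Consider minimizing

$$\psi(u)=\sum_i\|B_iu-c_i\|+h_0(u)$$

over a polyhedron $U$, where $h_0$ is convex and differentiable and $\psi$ has bounded level sets on $U$. Reweighted least squares without smoothing computes

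$$u^{r+1}\in\arg\min_{u\in U}\ \sum_i\frac{\|B_iu-c_i\|^2}{2\|B_iu^r-c_i\|}+h_0(u).$$

This is the BCD method for (10) with $p=2$ and

$$f_1(x)=\frac12\sum_ix_i,\qquad f_2(y)=\min\{h_0(u):u\in U,\ B_iu-c_i=y_i\ \forall i\}.$$

Assumption B1 holds in each of the following cases:

- $h_0$ is affine;
- the map $u\mapsto(B_iu)_i$ is injective;
- $h_0$ is quadratic and $U$ is affine.

In these cases, Theorem 5.1 shows that $\psi(u^r)\to\min_U\psi$, provided that no residual $B_iu^r-c_i$ is exactly zero. Any number of residuals may vanish in the limit, and no nondegeneracy of the solution is needed. This extends the optimality conclusion of Kuhn's theorem (Ref. 7) to multifacility location with polyhedral constraints and simultaneous updates. It also covers least squares with overlapping group penalties and discrete isotropic total variation denoising, whose smoothed iteration was analyzed in Ref. 10.
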